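# How many blocks does an exact $K$-means solution need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Boundary Weighted $K$-means algorithm of Capó, Pérez and Lozano splits a dataset into axis-parallel blocks until a cheap criterion certifies that no block meets two clusters. Its output is then an exact fixed point of Lloyd's algorithm. We ask how many blocks such a certificate needs, for $n$ instances in fixed dimension $d\ge 2$. A general fixed point may need more than $n/2$. For an optimal solution, with no assumption on the data, the worst case is $\Theta\big(K(n/K)^{(2d-1)/(2d+1)}\big)$. A slightly different criterion lowers this to $\Theta\big(K(n/K)^{(d-1)/d}\big)$, which no partition into axis-parallel blocks can improve. We also give a variant of the algorithm that reaches an exact fixed point on every dataset while staying within these bounds at all times.

## 1 Introduction

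Clustering a massive dataset usually starts by replacing it with a small weighted summary, at the price of some error. The Boundary Weighted $K$-means algorithm (**BWKM**) [1] is unusual in that it can recognize when its summary gives the same clustering as the entire dataset. In this article, we determine how large the summary must be for this to happen.

### 1.1 $K$-means Problem

Let $D$ be a dataset of $n$ instances in $\mathbb R^d$. Repetitions are allowed, but we assume more than $K\ge2$ distinct points. The **$K$-means problem** asks for centroids $C=\{c_1,\dots,c_K\}$ minimizing
$$E^D(C)=\sum_{x\in D}\|x-c_x\|^2,$$
where $c_x$ is the centroid closest to $x$, with ties broken by a fixed rule. The set $C$ is a **fixed point** of Lloyd's algorithm [2] if each centroid is the center of mass of its cluster. Throughout, $d\geq2$ is fixed and hidden constants depend only on $d$.

### 1.2 Boundary Weighted $K$-means Algorithm

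A *spatial partition* divides the space into axis-parallel hyperrectangles, called *blocks*. We identify a nonempty block with the set $P$ of instances in it. Its *weight* is $|P|$ and its *representative* is its center of mass $\overline P$. We write $B_P$ for its smallest bounding box, and $l_P$ and $L_P$ for the lengths of the diagonal and of the longest side of $B_P$. Given a partition $\mathcal P$, BWKM runs Lloyd's algorithm on the weighted error
$$E^{\mathcal P}(C)=\sum_{P\in\mathcal P}|P|\cdot\|\overline P-c_{\overline P}\|^2 .$$

A block is **well assigned** if all its instances have the same closest centroid. Let $\delta(z)$ be the difference between the second smallest and the smallest distance from $z$ to the centroids. By [1, Theorem 1], a block is well assigned whenever its *misassignment function* $\max\{0,2l_P-\delta(\overline P)\}$ vanishes. The remaining blocks form the **boundary**. BWKM halves boundary blocks along their longest side and runs the weighted Lloyd's algorithm again. If the boundary becomes empty, then $C$ is a fixed point on $D$ [1, Theorem 3].

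#### 1.2.1 Related bounds

Three lines of work are close to our question:

- **Approximate summaries.** Partitions of the dataset give coresets whose size is logarithmic in $n$ or independent of it [3], [4]. Decision trees with slightly more than $K$ leaves approximate the optimal error [5]. These results do not preserve the clustering itself. A tree can be grown until it reproduces a given clustering [6], but we know of no earlier sublinear worst case bound on its size.

- **Exact assignment with trees.** Lloyd's algorithm can assign entire tree nodes at once [7], [8], [9]. The analysis in [8] depends on the separation of the clusters, and the bound in [9] is linear in $n$. In an optimal partition tree [10], any hyperplane crosses $O(n^{1-1/d})$ cells, which gives $O(K^2n^{1-1/d})$ over all bisectors. However, those cells are simplices, and no such crossing bound holds for boxes (Proposition 1).

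- **Margins of optimal solutions.** Levrard [11, Proposition 4] showed that optimality limits the mass near the boundary between two clusters, linearly in the width of the strip. This is the closest precedent to our argument. Lemma A.1 adapts his observation and adds the decay with the distance to the centroids, on which our exponents depend.

### 1.3 Motivation and contribution

The cost of a BWKM iteration is governed by $|\mathcal P|$, for which the analysis in [1] uses only $|\mathcal P|\le n$. This leaves three questions:

- **Question 1.** *Does every dataset have an exact solution that is certified by $o(n)$ blocks, for fixed $K$?*
- **Question 2.** *How much is lost by using the cheap misassignment function?*
- **Question 3.** *Can such a solution be reached without ever holding a large partition?*

Table 1 answers the first two. Its upper bounds need no assumption on the density, separation or spread of the data. In the plane, the entries for an optimal solution are $K^{1/2}n^{1/2}$ and $K^{2/5}n^{3/5}$, so the misassignment function loses a polynomial factor.

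| Centroids | All blocks well assigned | Empty boundary |
|---|---|---|
| Arbitrary fixed point ($K=2$) | $\Theta(n)$ | $\Theta(n)$ |
| Optimal solution | $\Theta\big(K(n/K)^{\frac{d-1}{d}}\big)$ | $\Theta\big(K(n/K)^{\frac{2d-1}{2d+1}}\big)$ |

*Table 1: Worst case size of the smallest spatial partition with the given property.*

The upper bounds use only a weak form of optimality, which can be checked on the representatives. This gives a positive answer to Question 3.

Section 2 presents the upper bounds and the algorithm, Section 3 the datasets that attain the bounds, and Section 4 what remains open. The proofs of the theorems are in the Appendix.

## 2 The size of the boundary

In this section, we fix the cutting rule and the criteria, bound the number of blocks that must be cut, and turn the bound into an algorithm.

### 2.1 Two criteria for detecting well assigned blocks

For distinct centroids, let
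$$\beta(z)=\min_{c\in C\setminus\{c_z\}}\frac{\|z-c\|^2-\|z-c_z\|^2}{2\|c-c_z\|}.$$
This is the distance from $z$ to the set of points that have more than one closest centroid.

**Definition 1.** The *misassignment criterion* accepts $P$ if $2l_P\le\delta(\overline P)$. The *bisector criterion* accepts $P$ if $l_P\le\beta(\overline P)$. A block that is not accepted is *rejected*. We set
$$M=K\,(n/K)^{\alpha},\qquad \alpha=\begin{cases}\frac{2d-1}{2d+1}&\text{for the misassignment criterion,}\\[2pt] \frac{d-1}{d}&\text{for the bisector criterion.}\end{cases}$$

Testing against bisectors is a standard idea [7], [8], and the only additional distances it needs are those between centroids. The triangle inequality gives $\beta\ge\delta/2$, so the second criterion accepts every block that the first one does.

If $l_P>0$, then every point of $B_P$ is at distance less than $l_P$ from $\overline P$. Hence an accepted block either consists of copies of one point, or has its box in the interior of a single Voronoi cell. In both cases it is well assigned.

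### 2.2 Tree partitions and the initial partition

To *split* a block $P$ with $L_P>0$, we cut $B_P$ at the midpoint of a longest side. Note that the cut, like the criterion, is applied to the smallest bounding box. Splitting recursively from $D$ gives a binary tree, the fair split tree of Callahan and Kosaraju [12].

A **tree partition** is a partition of $D$ into nodes of this tree. Its **inner nodes** are the proper ancestors of its blocks, so a tree partition $\mathcal P$ has $|\mathcal P|-1$ of them.

The **initial partition** $\mathcal P_0$ is obtained from $\{D\}$ by repeatedly splitting a block with the largest $L_P$. We stop when there are $6^dK+1$ blocks, or when nothing can be split.

### 2.3 Stable sets of centroids

The following notion is a restricted form of optimality under single swaps [13].

**Definition 2.** Let $z^*$ be a representative of $\mathcal P$ farthest from $C$, chosen by a fixed rule. A *relocation* either changes one coordinate of one centroid to an arbitrary value, or moves one centroid to $z^*$. We say that $C$ is **stable** for $\mathcal P$ if no relocation decreases $E^{\mathcal P}(C)$.

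**Theorem 1.** *Let $\mathcal P$ be a tree partition equal to or thinner than $\mathcal P_0$, and let $C$ be stable for $\mathcal P$. Then each criterion rejects $O(M)$ inner nodes of $\mathcal P$.*

An optimal solution is stable for the thinnest tree partition, whose weighted error is $E^D$. Every rejected node is an inner node of that partition. We therefore obtain the upper bounds in Table 1.

**Corollary 1.** *Let $C$ be an optimal solution. Start from $\{D\}$ and split rejected blocks until none is left. The resulting partition has $O(M)$ blocks. In particular, every optimal $K$-means clustering is computed exactly by an axis-parallel decision tree with $O(K^{1/d}n^{1-1/d})$ leaves.*

The exponents can be explained informally. Take two clusters of $w$ instances whose centroids are at distance $r$. Consider the rejected nodes at distance $\xi r$ from them and of size $\xi r/s$. For the bisector criterion, the geometry allows $s^{d-1}$ such nodes, while stability allows only $w/(\xi s)$ instances in them. The worst case is $\xi=1$ and $s=w^{1/d}$.

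The region where $\delta$ is small widens away from the centroids, so for the misassignment criterion these bounds become $\xi s^{d-1}$ and $w/s$. There is also a third bound, $w/\xi^2$, because a larger remote mass would deserve its own centroid. All three agree at $\xi=w^{1/(2d+1)}$ and $s=\xi^2$.

### 2.4 Construction of the sequence of partitions

Algorithm 1 makes two essential changes to BWKM. It runs the weighted solver until the centroids are stable, and it undoes cuts that are no longer needed.

> **Algorithm 1: Stable BWKM**
>
> **Input:** Dataset $D$, initial centroids $C$ and one of the two criteria.
> **Output:** Set of centroids $C$ and partition $\mathcal P$.
>
> `Step 1:` Set $\mathcal P=\mathcal P_0$.
>
> `Step 2:` While $C$ is not stable for $\mathcal P$, apply a relocation that decreases $E^{\mathcal P}$, followed by one weighted Lloyd iteration. The centroid of an empty cluster stays in place.
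>
> `Step 3:` Among the inner nodes of $\mathcal P$ that are not inner nodes of $\mathcal P_0$, merge each maximal accepted one into a single block.
>
> `Step 4:` If all blocks are accepted, return $C$ and $\mathcal P$. Otherwise, split every rejected block once and go to `Step 2`.

**Theorem 2.** *For every dataset and every initialization, Algorithm 1 terminates and returns a fixed point of Lloyd's algorithm on $D$ with $K$ nonempty clusters. At all times $|\mathcal P|=O(M)$. Each iteration of `Step 2`, and each execution of `Step 3` or `Step 4`, computes $O(KM)$ distances.*

### 2.5 Additional Remarks

Theorem 2 bounds the number of representatives and the distances computed per iteration. For the number of iterations it asserts only finiteness. As in BWKM, splitting a block requires a scan of its instances, but no distances to the centroids. Our constants grow at least exponentially with $d$, so the results concern large datasets of low dimension.

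## 3 Worst case datasets

In this section, we show that neither the stability assumption nor the exponents can be dispensed with. We start with a property of the integer lattice.

**(L)** *If a box contains two distinct integer points $x,y$ with coordinate sum $0$, then it contains an integer point with coordinate sum $1$.* Indeed, it contains $x+e_i$ for any $i$ with $y_i>x_i$.

**Proposition 1.** *For $K=2$ and $n=4T+1$, there is a planar dataset with a fixed point, free of ties, for which every well assigned spatial partition has more than $n/2$ blocks.*

*Proof.* Take the clusters $\{(i,-i):-T\le i\le T\}$ and $\{(i+1,-i):-T\le i<T\}$. Their centers of mass are $(0,0)$ and $(\frac12,\frac12)$, whose bisector $x_1+x_2=\frac12$ strictly separates the clusters. By (L), the $2T+1$ instances of the first cluster lie in different blocks. ∎

For optimal solutions, we use distant copies of a **gadget**. A gadget has two *anchors* $p_+,p_-$ at distance $2T$, each repeated at least $W$ times. It also has $m$ *light* instances, all within distance $R$ of both anchors. For an integer $T\geq1$, we use two types:

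- **Gadget A.** The light instances are the points of $\{-T,\dots,T\}^d$ with coordinate sum $0$ or $1$, so $m=\Theta(T^{d-1})$. The anchors are $p_\pm=\big(\frac1{2d}\pm\frac T{\sqrt d}\big)(1,\dots,1)$. We take $R=3\sqrt d\,T$ and $W=\lceil 9dmR\rceil=\Theta(T^d)$.

- **Gadget B.** The light instances are $\{1,\dots,T\}\times\{2T^2+1,\dots,3T^2\}^{d-1}$, so $m=T^{2d-1}$. The anchors are $p_\pm=\pm Te_1$. We take $R=3\sqrt d\,T^2$ and $W=12d\,T^{2d+1}$.

**Theorem 3.** *For all $2\le K<n$, there are datasets $D_A$ and $D_B$ of $n$ instances in $\mathbb R^d$ such that:*

1. *For every optimal solution of $D_A$, every well assigned spatial partition has $\Omega\big(K(n/K)^{(d-1)/d}\big)$ blocks.*
2. *For every optimal solution of $D_B$, every partition with empty boundary has $\Omega\big(K(n/K)^{(2d-1)/(2d+1)}\big)$ blocks.*

Neither statement depends on the cutting rule. The larger exponent is therefore caused by the misassignment function itself.

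## 4 Conclusions

We have determined, up to constants depending on the dimension, how many blocks are needed to certify an optimal $K$-means clustering as a fixed point. The exponent of $n/K$ is $(2d-1)/(2d+1)$ for the criterion of BWKM. It is $(d-1)/d$ for the bisector criterion, which makes midpoint cuts optimal in the worst case among all spatial partitions. Both bounds can be maintained during an entire run, provided that centroids may be relocated and blocks may be merged.

The main remaining question is whether merging is necessary. We do not know if a method that only refines its partition, and sees only the weight, representative and bounding box of each block, can always reach an exact fixed point with $o(n)$ blocks.

## Appendix

In Lemmas A.1–A.3 and in the proof of Theorem 1, $\mathcal P$ and $C$ satisfy the hypotheses of that theorem. Let $n_j$ be the total weight of the blocks assigned to $c_j$, and set
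$$r_j=\min_{i\ne j}\|c_i-c_j\|,\qquad \rho=\|z^*-c_{z^*}\|,\qquad g_j(z)=\Big|\,\|z-c_j\|^2-\min_{i\ne j}\|z-c_i\|^2\Big|.$$
There are more than $K$ distinct representatives, so $\rho>0$.

The first result collects the consequences of stability. The bound in terms of $\lambda$ follows the idea of [11, Proposition 4].

**Lemma A.1.** *For every $j$:*

1. *$c_j$ is the center of mass of its cluster and $n_jr_j^2\ge\rho^2$. In particular, $n_j\ge1$ and $r_j>0$.*
2. *If $q>0$ and $0<\lambda\le q^2/2$, then the blocks $P\in\mathcal P$ with $\|\overline P-c_j\|_\infty\ge q$ and $g_j(\overline P)\le\lambda$ have total weight at most $16d\,n_j\min\{\lambda,r_j^2\}/q^2$.*

*Proof.* If the cluster is nonempty and $c_j$ differs from its center of mass, correcting one coordinate decreases the error. Stability excludes this. Hence, with all assignments kept, moving $c_j$ by a vector $v$ adds exactly $n_j\|v\|^2$ to the error. In particular, deleting $c_j$ adds at most $n_jr_j^2$. Inserting it afterwards at $z^*$ saves at least $\rho^2$, which proves 1.

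For 2, each block under consideration satisfies $\langle\overline P-c_j,u\rangle\ge q$ for some $u\in\{\pm e_1,\dots,\pm e_d\}$. Divide these blocks into $4d$ classes, according to $u$ and to whether they are assigned to $c_j$. Fix a class, let $\mu$ be its weight, and set $t=2\lambda/q\le q$.

- If the class is not assigned to $c_j$, move $c_j$ to $c_j+tu$ and assign the class to it. Each unit of weight saves at least $2tq-t^2-\lambda\ge\lambda$.
- If the class is assigned to $c_j$, move $c_j$ to $c_j-tu$. Then hand each block of the class to its closest other centroid. This handover saves at least $2tq-\lambda\ge\lambda$ per unit of weight.

In both cases stability gives $\mu\lambda\le n_jt^2$, that is, $\mu\le4n_j\lambda/q^2$.

Finally, delete $c_j$ and insert it at $c_j+qu$, which is also a relocation. A representative in the class has squared distance at least $\|\overline P-c_j\|^2-\lambda$ to the other centroids. Its squared distance to the new one is at most $\|\overline P-c_j\|^2-q^2$. Hence $\mu q^2/2\le n_jr_j^2$. Adding over the classes proves 2. ∎

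Next, we need the packing properties of the tree, which follow the arguments of [12] and [14]. For a power of two $h$, we say that a node has *scale* $h$ if $h\le L_P<2h$.

**Lemma A.2.**

1. *A path from the root contains at most $d$ nodes of scale $h$.*
2. *For a compact set $Z$, at most $d\,(2/h)^d\,\mathrm{vol}\big(Z+[-\frac h2,\frac h2]^d\big)$ nodes $P$ of scale $h$ satisfy $B_P\cap Z\neq\emptyset$.*
3. *Every $P\in\mathcal P_0$ satisfies $L_P\le\rho$.*

*Proof.* After a cut at scale $h$, both children have extent less than $h$ in the coordinate that was cut. This proves 1.

Give the root a *cell*, namely a cube of side $L_D$ containing $D$. The cut of a node divides its cell into the cells of its children. The cell of $P$ contains $B_P$, and cells of incomparable nodes have disjoint interiors.

By induction, the cells of $P$ and of its children have all sides at least $L_P/2$. Indeed, in the direction of the cut a child's cell contains half of a longest side of $B_P$. Its other sides are inherited, and $L_P$ does not increase down the tree.

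For 2, choose in the cell of each such node a cube of side $h/2$ that meets $Z$. These cubes lie in $Z+[-\frac h2,\frac h2]^d$. By 1, almost every point lies in at most $d$ of them.

For 3, let $L=\max_{P\in\mathcal P_0}L_P$ and suppose that $L>\rho$. Then $|\mathcal P_0|=6^dK+1$. By the greedy construction, the parent of each block has longest side at least $L$. The cell of each block therefore contains a cube of side $L/2$ that contains a representative of $\mathcal P$. These cubes have disjoint interiors, and each lies in a cube of side $3L$ centered at a centroid. Thus $|\mathcal P_0|\le6^dK$, a contradiction. ∎

To obtain the sharp dependence on $K$, we group the pairs of centroids by a weighted version of the well-separated pair decomposition [12].

Fix a power of two $\sigma\le1/(8\sqrt d)$, depending only on $d$. For $r\in2^{\mathbb Z}$, an *$r$-group* is a nonempty intersection of $C$ with a half-open dyadic cube of side $\sigma r$. Its diameter is at most $r/8$, and its weight is the sum of its $n_j$.

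A **link** is a triple $(A,A',r)$, where $A$ and $A'$ are $r$-groups and $r\le\|a-b\|<2r$ for some $a\in A$, $b\in A'$. All distances between $A$ and $A'$ then lie in $[3r/4,\,9r/4]$. The *weight* $w$ of the link is the weight of its lighter group.

**Lemma A.3.** *The sum of $w^\alpha$ over all links is $O(K^{1-\alpha}n^\alpha)$.*

*Proof.* We first show that, for any $H\subseteq C$, only $O(|H|)$ links have both groups meeting $H$.

List $H$ in farthest-first order $y_1,y_2,\dots$ [15]. Let $\tau_i$ be the distance from $y_i$ to its predecessors, with $\tau_1=\infty$. The $\tau_i$ are nonincreasing. Every point of $H$ is at distance less than $r/4$ from the prefix $Y_r=\{y_i:\tau_i\ge r/4\}$.

Given a link with $a\in A\cap H$ and $b\in A'\cap H$, take points of $Y_r$ within $r/4$ of $a$ and of $b$. They are distinct and less than $3r$ apart. The later one, $y_i$, thus satisfies $r/4\le\tau_i<3r$, and we charge the link to it. A given $y_i$ is charged for at most four values of $r$. For each value it is charged $O(1)$ times, since both groups lie within $4r$ of it. This proves the claim.

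Taking $H=C$ shows that there are $O(K)$ links. Now fix $\theta>0$. Any two groups are nested or disjoint, so there are at most $n/\theta$ inclusion-minimal groups of weight at least $\theta$. Let $H$ contain one centroid from each. Every group of weight at least $\theta$ meets $H$, so $O(n/\theta)$ links have weight at least $\theta$. The $k$-th largest weight is therefore $O(n/k)$, and $\sum_{k\le O(K)}(n/k)^\alpha=O(K^{1-\alpha}n^\alpha)$. ∎

We can now count the rejected nodes, by charging $O(w^\alpha)$ of them to each link.

**Proof of Theorem 1.** We discard the $O(K)$ inner nodes of $\mathcal P_0$. Let $P$ be any other rejected inner node, and let $h$ be its scale. Then $l_P\le2\sqrt d\,h$, and $h\le\rho$ by Lemma A.2(3).

Choose a block of $\mathcal P$ contained in $P$, and call its representative $z\in B_P$ the *witness* of $P$. Put $a=c_z$ and choose a second centroid $b$ as follows.

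- *Bisector criterion.* The function $\beta$ is 1-Lipschitz, so $\beta(z)\le2l_P$. Let $b$ attain the minimum in $\beta(z)$.
- *Misassignment criterion.* The function $\delta$ is 2-Lipschitz, so $\delta(z)\le4l_P$. Let $b$ be the second closest centroid to $z$.

Let $r$ and $R$ be the powers of two with $r\le\|a-b\|<2r$ and $R/2\le\|z-b\|<R$. Since $\|z-b\|\ge\|a-b\|/2$, we have $R\ge r$. Moreover,
$$0\le\|z-b\|^2-\|z-a\|^2\le\lambda,\qquad \lambda=\begin{cases}16\sqrt d\,hr&\text{(bisector)},\\ 16\sqrt d\,hR&\text{(misassignment)}.\end{cases}\tag{1}$$

Charge $P$ to the link $(A,A',r)$ with $a\in A$ and $b\in A'$. By Lemma A.3, it suffices to show that a link of weight $w$ receives $O(w^\alpha)$ charges. Fix the link, together with $a_0\in A$ and $b_0\in A'$ such that $\|a_0-b_0\|\ge r$. Write
$$\xi=R/r,\qquad s=R/h,\qquad s_0=512\,d^{3/2}.$$

*Nodes with $s\le s_0$.* Their witnesses satisfy $\|z-b_0\|\le2R\le2s_0h$. By Lemma A.2(2), there are $O(1)$ such nodes of each scale. Applying Lemma A.1(1) to a centroid $c_j$ of the lighter group gives
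$$r/s_0\le h\le\rho\le\sqrt{n_j}\,r_j\le3\sqrt w\,r .$$
Thus only $O(\log 2w)=O(w^\alpha)$ scales occur.

*Nodes with $s>s_0$.* We fix $R$ and $h$, and bound the number $N(\xi,s)$ of corresponding nodes in two ways.

First, let $q=R/(4\sqrt d)$. The choice of $s_0$ gives $\lambda\le q^2/2$. By (1), both $\|z-a\|$ and $\|z-b\|$ are at least $R/4$. Hence, if $c_j$ is either $a$ or $b$, then $\|z-c_j\|_\infty\ge q$ and $g_j(z)\le\lambda$. One of $a,b$ belongs to the lighter group, all of whose centroids satisfy $r_j\le3r$. A block provides the witness of at most $d$ nodes of scale $h$, by Lemma A.2(1). Adding Lemma A.1(2) over the lighter group, we get
$$N(\xi,s)=O\big(w\min\{\lambda,r^2\}/R^2\big).\tag{2}$$

Second, consider
$$\phi(x)=\max_{a'\in A}\,\min_{b'\in A'}\big(\|x-b'\|^2-\|x-a'\|^2\big).$$
Since $a$ is a closest centroid to $z$, (1) shows that each witness lies in
$$Z=\{x:\|x-b_0\|\le2R,\ 0\le\phi(x)\le\lambda\}.$$

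The functions inside $\phi$ are affine, with gradients $2(a'-b')$. Each gradient has norm at most $9r/2$, and its component along the unit vector $e$ in the direction $a_0-b_0$ is at least $r$. Therefore $\phi$ is $(9r/2)$-Lipschitz, and $\phi(x+te)\ge\phi(x)+rt$ for $t\ge0$.

The first property shows that $Z+[-\frac h2,\frac h2]^d$ lies in $\{x:\|x-b_0\|\le3R,\ |\phi(x)|\le2\lambda\}$. By the second, each line parallel to $e$ meets this set in length at most $4\lambda/r$. Lemma A.2(2) now gives
$$N(\xi,s)=O\big(R^{d-1}\lambda/(rh^d)\big).\tag{3}$$

It remains to add over the powers of two $\xi\ge1$ and $s$. For the bisector criterion, (2) and (3) read $N(\xi,s)=O(\min\{s^{d-1},\,w/(\xi s)\})$. The sum over $s$ is $O((w/\xi)^{1-1/d})$, and the sum over $\xi$ is then $O(w^{1-1/d})$.

For the misassignment criterion, they read
$$N(\xi,s)=O\big(\min\{\xi s^{d-1},\ w/s,\ w/\xi^2\}\big).$$
Put $v=w^{1/(2d+1)}$, $\xi=v\,2^x$ and $s=v^2\,2^y$. The minimum equals $v^{2d-1}\,2^{f(x,y)}$, where
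$$f(x,y)=\min\{x+(d-1)y,\ -y,\ -2x\}.$$
As $d\ge2$, the function $f$ is negative away from the origin. By homogeneity, $f(x,y)\le-\kappa(|x|+|y|)$ for some $\kappa=\kappa(d)>0$. The pairs $(x,y)$ lie in a translate of $\mathbb Z^2$, so the sum is $O(v^{2d-1})=O(w^{(2d-1)/(2d+1)})$. ∎

The analysis of Algorithm 1 combines Theorem 1 with an error function that is unaffected by merging.

**Proof of Theorem 2.** The partition is always equal to or thinner than $\mathcal P_0$, and $C$ is stable when `Step 3` starts. Each inner node that survives this step is either rejected or an inner node of $\mathcal P_0$. By Theorem 1, the step leaves $O(M)$ blocks, and `Step 4` at most doubles their number.

The criteria use $K$ distances per node and the $O(K^2)=O(KM)$ distances between centroids. Stability is decided from the distances of the representatives to the centroids and to $z^*$. Indeed, as a function of one coordinate of one centroid, $E^{\mathcal P}$ is piecewise quadratic with at most $2|\mathcal P|$ breakpoints. It is determined by those distances and by the coordinates, and can be minimized by sorting the breakpoints.

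For termination, consider
$$\Phi=\sum_{P\in\mathcal P}\min_{c\in C}\sum_{x\in P}\|x-c\|^2=E^{\mathcal P}(C)+\sum_{P\in\mathcal P}\sum_{x\in P}\|x-\overline P\|^2 .$$
Splitting does not increase $\Phi$, and merging a well assigned node does not change it. In an iteration of `Step 2`, the relocation strictly decreases $\Phi$. The Lloyd iteration then forms a clustering of $D$ whose within-cluster sum of squares lies between the values of $\Phi$ just before and just after that Lloyd iteration. These sums therefore strictly decrease during the run. Hence no clustering is repeated, and $C$ changes finitely often.

After the last change of $C$ and the following `Step 3`, no further merge occurs, because only rejected nodes become inner nodes. From then on, `Step 4` either returns or increases $|\mathcal P|$. Thus the algorithm stops.

By Lemma A.1(1), each returned centroid is the center of mass of a nonempty cluster of blocks, and the last merge does not alter these clusters. All blocks are accepted, so every instance has the same closest centroid as its representative. Hence $C$ is a fixed point on $D$. ∎

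For the lower bounds, we first verify that the anchors hold the optimal centroids in place.

**Lemma A.4.** *Consider a gadget with $WT^2>mR^2$. Let $D$ consist of $\lfloor K/2\rfloor$ translates of it, and of one more instance if $K$ is odd, all sufficiently far apart. In any optimal solution, each gadget is the union of exactly two clusters. Their centroids are within $mR/W$ of $p_+$ and of $p_-$, respectively.*

*Proof.* Optimal clusters are nonempty, and their centroids are their centers of mass. The optimal error is at most $KmR^2$, so no cluster meets two of the distant pieces.

A gadget whose anchors share a cluster has error at least $2WT^2$. With centroids on both anchors, its error is at most $mR^2$. If one gadget had a single cluster, another would have at least three. Placing four of their centroids on their four anchors would reduce their joint error to at most $2mR^2<2WT^2$, contradicting optimality.

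Hence each gadget has two clusters, and the same comparison shows that they separate the anchors. Each centroid is the average of at least $W$ copies of an anchor and at most $m$ points within $R$ of that anchor. ∎

**Proof of Theorem 3.** Both gadgets satisfy $WT^2>mR^2$. For each, take the largest $T$ such that the dataset of Lemma A.4 has at most $n$ instances, and complete it with further copies of the anchors. Then $W=\Theta(n/K)$. If no such $T$ exists, then $n=O(K)$. In that case any $n$ distinct points will do, since $K$ clusters need $K$ blocks.

*Gadget A.* For a light instance $x$, we have $\|x-p_-\|^2-\|x-p_+\|^2=\pm2T/\sqrt d$. The sign is positive exactly when the coordinate sum of $x$ is $1$. The two distances thus differ by at least
$$\frac{2T/\sqrt d}{2R}=\frac1{3d}.$$
The centroids are within $1/(9d)$ of the anchors, so the two layers of light instances belong to different clusters.

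By (L), a well assigned block contains at most one instance of the layer with sum $0$, and it cannot meet two gadgets. Each gadget therefore requires $\Omega(T^{d-1})=\Omega(W^{(d-1)/d})$ blocks of its own.

*Gadget B.* The centroids $c_\pm$ are within $1/4$ of the anchors. For $z$ in the convex hull of the light instances,
$$0\le\|z-p_-\|-\|z-p_+\|=\frac{4Tz_1}{\|z-p_-\|+\|z-p_+\|}\le\frac{4T^2}{4T^2}=1,$$
and so $\delta(z)\le3/2$.

Suppose that a block $P$ accepted by the misassignment criterion contains a light instance and some other instance. Being well assigned, $P$ lies in one gadget. There are two cases:

- If $P$ contains an anchor, then $2l_P\ge4T^2>2T+\frac12\ge\|c_+-c_-\|\ge\delta(\overline P)$.
- Otherwise, $P$ contains two distinct lattice points and only light instances, so $2l_P\ge2>\delta(\overline P)$.

Both cases contradict acceptance. Hence every light instance is alone in its block, and each gadget requires $T^{2d-1}=\Omega(W^{(2d-1)/(2d+1)})$ blocks.

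Adding over the $\lfloor K/2\rfloor$ gadgets proves both statements. ∎
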